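# When Does Multiset Ordering Break More Symmetry? Asymptotic Counts for Matrices over a Fixed Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Row and column symmetry can be broken by ordering each dimension of a matrix lexicographically or as multisets. Frisch, Hnich, Kiziltan, Miguel and Walsh conjectured that combining the two orderings can break more symmetry than using either one twice. We ask when this happens, counting all the $m\times n$ matrices over a fixed domain of $d$ values that each method leaves. We assume that $m,n\to\infty$ with $\ln^2\max(m,n)=o(\min(m,n))$.

We prove that lexicographic ordering on both dimensions leaves $(\Phi+o(1))\,m^{\log_d n}$ matrices per symmetry class, both on average and in almost every class. Here $\Phi$ is a positive continuous periodic function of $\log_d m$ and $\log_d n$. We also find the asymptotics of the logarithm of the corresponding average for multiset ordered rows with lexicographically ordered columns. The better method changes at an explicit sharp threshold, where $m$ is of order $n^{(d-1)/4}\ln n$. In particular, on sufficiently large square matrices, the combination leaves the fewest matrices of the three methods if and only if $d\ge5$.

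## 1 Introduction

Many constraint satisfaction problems are modelled by a matrix of variables whose rows and columns are interchangeable. A complete and efficient way of breaking this symmetry would put graph isomorphism in coNP [ABR24], so modellers use ordering constraints that remove only part of it. The standard choice, called DoubleLex, orders the rows and the columns lexicographically [FFH+02, Shl07].

The multiset ordering constraint offers two further choices. We can multiset order both dimensions, or multiset order one and lexicographically order the other [KS02, FHK+03]. Frisch et al. show that each of these is incomparable with DoubleLex, in that each keeps some matrices that the other removes [FHK+03]. They also conjecture that the combined method can break more symmetry than either ordering applied to both dimensions, and they support this with experiments [FHK+09, Section 9.1].

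In this paper, we ask for which dimensions and domain sizes the combined method leaves the fewest matrices. Our measure is the *redundancy ratio*, the number of surviving matrices divided by the number of symmetry classes. It is the usual measure for partial symmetry breaking on graphs [Heu19, CJS26]. It refers to all assignments of the matrix, with no problem constraints, and it does not measure search time.

Earlier work gives worst cases and small cases. Katsirelos, Narodytska and Walsh show that DoubleLex can leave $n!$ symmetric solutions in a $2n\times2n$ model. They also observe that its redundancy ratio on square 0/1 matrices roughly doubles with each increase in size up to $6\times6$ [KNW10]. Matrices with sorted rows and columns have been studied in combinatorics [Lub87, MM01, Yor15], and exact counts are tabulated for small sizes [OEIS]. We know of no earlier asymptotic formula for the number of matrices left by any of the three methods.

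Our results hold for a fixed domain size $d$, when both dimensions grow and each is much larger than the squared logarithm of the other.

- We give an asymptotic formula for the number of DoubleLex matrices. The redundancy ratio is $m^{\log_d n}$ times a bounded periodic factor, and almost every class contains asymptotically this many survivors (Theorem 1).
- We determine the logarithm of the redundancy ratio of the combined method asymptotically (Theorem 2). On $n\times n$ matrices the ratio grows faster than that of DoubleLex for $d\le4$. It tends to $1.19\ldots$ for $d=5$ and to $1$ for $d\ge6$ (Theorem 6).
- We locate the sharp threshold between the two methods on rectangular matrices. The threshold for a typical class exceeds the threshold for the total count by the factor $1/\sqrt{\ln2}$ (Theorem 5).

Section 2 gives the formal background. Sections 3, 4 and 5 analyse the three methods in turn. Section 6 compares them, and Section 7 concludes.

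## 2 Formal Background

### 2.1 Matrices and Ordering Constraints

We fix $d\ge2$ and consider matrices with $m$ rows, $n$ columns and entries in $\{0,\ldots,d-1\}$. A *class* is an orbit under row and column permutations.

The *occurrence vector* of a row or column lists how often it contains each of $d-1,\ldots,0$. Two vectors are multiset ordered iff their occurrence vectors are lexicographically ordered [FHK+09]. Two rows, or two columns, are *tied* if their occurrence vectors are equal.

We study three methods, each using non-decreasing order.

| Method | Rows | Columns |
|---|---|---|
| LL (DoubleLex) | lexicographic | lexicographic |
| ML (combined) | multiset | lexicographic |
| MM | multiset | multiset |

The fourth possibility is the transpose of ML. Every class contains a matrix satisfying LL [Lub87, FFH+02].

**Definition 1** For a method $X$, let $S_X(m,n)$ be the number of matrices satisfying $X$. The *redundancy ratio* $\rho_X$ is $S_X(m,n)$ divided by the number of classes. We write $R_X(A)$ for the number of matrices in the class of $A$ that satisfy $X$.

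### 2.2 Notation

We write $\log$ for $\log_d$, and $(m)_i=m(m-1)\cdots(m-i+1)$. The letters $c$ and $C$ denote positive constants. These, and all implied constants, may depend on $d$.

**Definition 2** A sequence of dimensions $(m,n)$ is *admissible* iff $m,n\to\infty$ and $\ln^2\max(m,n)=o(\min(m,n))$.

Unless stated otherwise, limits are taken along an arbitrary admissible sequence. A statement holds for *almost every class* if the proportion of classes violating it tends to $0$. A random matrix is *uniform* if its entries are independent and uniformly distributed. In probabilistic statements, $A$ is a uniform $m\times n$ matrix.

### 2.3 Counting Arrangements

An *arrangement* of a matrix is a linear order on its rows together with a linear order on its columns. Let $N_X(A)$ be the number of arrangements of $A$ that satisfy $X$. Let $\mathrm{aut}(A)$ be the number of pairs of a row permutation and a column permutation that fix $A$. Then $N_X(A)=R_X(A)\,\mathrm{aut}(A)$, and Burnside's lemma gives

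$$S_X(m,n)=\frac{d^{mn}}{m!\,n!}\,\mathbb E N_X(A),\qquad \rho_X=\frac{\mathbb E N_X(A)}{\mathbb E\,\mathrm{aut}(A)}.\tag{1}$$

The denominator is handled by the classical argument that most graphs are asymmetric [ER63].

**Proposition 1** $\mathbb E\,\mathrm{aut}(A)=1+O(e^{-c\min(m,n)})$.

**Proof:** At most $m^sn^t$ pairs of permutations move exactly $s$ rows and $t$ columns. Such a pair moves at least $(sn+tm)/2$ cells, in cycles of length at least two. It therefore fixes $A$ with probability at most $d^{-(sn+tm)/4}$. Summing $(md^{-n/4})^s(nd^{-m/4})^t$ over $(s,t)\ne(0,0)$ gives the bound. QED.

Thus $R_X(A)=N_X(A)$ with probability tending to $1$. Moreover, the proportion of classes with a property $\mathcal E$ is

$$\frac{\mathbb E[\mathrm{aut}(A)\mathbf 1_{\mathcal E}]}{\mathbb E\,\mathrm{aut}(A)}=\Pr(\mathcal E)+o(1).$$

We may therefore prove statements about almost every class by considering a uniform matrix.

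Group the rows of $A$ by occurrence vector, and let $W(A)$ be the product of the factorials of the group sizes. Define $V(A)$ in the same way from the groups of identical columns.

**Proposition 2** For every matrix, $N_{ML}(A)=W(A)V(A)$ and $N_{MM}(A)=W(A)W(A^T)$.

**Proof:** Whatever the column order, the same $W(A)$ row orders are multiset ordered. For each of them, $V(A)$ column orders are lexicographically ordered and $W(A^T)$ are multiset ordered. QED.

## 3 Lexicographic Ordering on Both Dimensions

In this section we write $N$ for $N_{LL}$. We first illustrate a recursion for $N$, then bound its error, and finally iterate it.

### 3.1 A Worked Example

Suppose that we put a row $r$ first. The columns in which $r$ is zero must then come first. If these columns already distinguish all the rows, the other columns have no influence on the row order.

Consider the first of the following matrices:

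$$\begin{pmatrix}0&1&1\\1&0&2\\2&2&0\end{pmatrix}\qquad
\begin{pmatrix}0&1&2\\1&0&1\\2&2&0\end{pmatrix}\qquad
\begin{pmatrix}0&2&2\\1&0&1\\2&1&0\end{pmatrix}$$

Each row has one zero, and the column of that zero has distinct entries. We can put any row first, sort the rows by that column, and then sort the columns. The three choices give the three matrices shown, and all satisfy LL. No two rows are tied, and only the first matrix satisfies ML.

In a large uniform matrix, any of the $m$ rows can usually come first, and about $n/d$ columns then remain relevant. We therefore expect a count that satisfies $f(m,n)\approx m\,f(m,n/d)$, and also the transposed relation. The function $m^{\log n}$ satisfies both exactly.

### 3.2 Theoretical Background

For a row $r$ of a matrix $K$, let $Z(r)$ be the set of columns in which $r$ is zero. Let $K/r$ be the submatrix formed by the other rows and the columns $Z(r)$.

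**Proposition 3** Let $K$ be a non-empty matrix with distinct columns. Suppose that, for every row $r$, the restrictions of all the rows of $K$ to $Z(r)$ are distinct. Then $N(K)=\sum_rN(K/r)$.

**Proof:** Take an LL arrangement of $K$ with $r$ first. The columns $Z(r)$ form a prefix. Truncating the rows to a prefix preserves their order, and deleting the common first entry of these columns preserves theirs. We thus obtain an LL arrangement of $K/r$.

Conversely, take an LL arrangement of $K/r$. Putting $r$ first fixes the row order of $K$, and there is then exactly one way to sort the columns. This places $Z(r)$ first. It also keeps their given order, since these columns are distinct in $K/r$. On this prefix, $r$ is zero, the other rows are non-decreasing, and all rows are distinct. Hence the full rows are increasing. Every LL arrangement of $K/r$ thus has exactly one extension with $r$ first. QED.

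Matrices violating this hypothesis are rare, but they can have factorially many LL arrangements. We control them by a second moment bound. It uses the idea, familiar from [BES80], that logarithmically many rows distinguish the columns of a random matrix. We write $\|Y\|_2=(\mathbb EY^2)^{1/2}$.

**Proposition 4** Let $K$ be a uniform $p\times q$ matrix. If $k=\lceil4\log q\rceil\le p$ and $l=\lceil4\log p\rceil\le q$, then $\|N(K)\|_2\le e\,p^kq^l$.

**Proof:** Fix the first $k$ rows and the first $l$ columns, in order. Group the remaining rows by their entries in these $l$ columns, and let $U$ be the product of the factorials of the group sizes. Define $U'$ likewise for the remaining columns. At most $UU'$ LL arrangements begin in the chosen way. The variables $U$ and $U'$ are independent, since they depend on disjoint sets of cells.

Expose the remaining rows one at a time. A row joins an existing group with conditional probability at most $pd^{-l}\le p^{-3}$, and it then multiplies $U$ by at most $p$. Otherwise it leaves $U$ unchanged. Hence $\mathbb EU^2\le(1+1/p)^p\le e$. The same holds for $U'$, so $\|UU'\|_2\le e$. The triangle inequality over the at most $p^kq^l$ choices completes the proof. QED.

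The recursion produces matrices of random dimensions, and we discard those of unusual size. Fix a continuous function $\chi:[0,\infty)\to[0,1]$ that is $1$ on $[2/3,3/2]$ and $0$ outside $[1/2,2]$. For a $p\times q$ matrix $K$ and reals $x,y>0$, put

$$N_{x,y}(K)=\chi(p/x)\,\chi(q/y)\,N(K).$$

**Definition 3** A random matrix is *$(x,y)$-random* iff its dimensions $P$ and $Q$ are independent, each is binomial or Poisson, $\mathbb EP\in[0.9x,x]$, $\mathbb EQ\in[0.9y,y]$, and the matrix is uniform given its dimensions. A binomial variable may have success probability $1$.

**Proposition 5** There are constants $c,C>0$ with the following property. If $z=\min(x,y)$ satisfies $z\ge C$ and $z\ge C\ln x\ln y$, then every $(x,y)$-random matrix $K$ satisfies

$$\mathbb E\Big|N_{x,y}(K)-\sum_rN_{x,y/d}(K/r)\Big|\le e^{-cz}.$$

The transposed statement also holds.

**Proof:** Let $G$ be the event that $K$ satisfies the hypothesis of Proposition 3 and that $P/x$, $(P-1)/x$, $Q/y$ and all the numbers $d|Z(r)|/y$ lie in $[2/3,3/2]$. On $G$ the difference is zero.

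Given $P$, each $|Z(r)|$ is binomial or Poisson with mean $\mathbb EQ/d$. By Chernoff's bounds, each size condition fails with probability exponentially small in $z$.

Now condition on $P$ and $Q$ in the stated ranges. Two given columns coincide with probability $d^{-P}$. Take a row $r$ and two different rows $s,s'$, one of which may be $r$. Each column independently lies in $Z(r)$ and distinguishes $s$ from $s'$ with probability $(d-1)/d^2$. A union bound gives

$$\Pr(\text{not }G)=O\big((x^3+y^2)e^{-c_1z}\big).$$

For large $C$, Proposition 4 applies to all dimensions at which the cutoffs are non-zero. Both $K$ and $K/r$ are uniform given their dimensions. Hence $\|N_{x,y}(K)\|_2\le e^{C_1\ln x\ln y}$, and the same bound holds for each term of the sum, conditionally on $P$. The sum vanishes unless $P\le2x+1$, so its norm is at most $(2x+1)e^{C_1\ln x\ln y}$.

By the Cauchy–Schwarz inequality, the expected absolute difference is at most $\exp(C_2\ln x\ln y-c_1z/2)$, where $c_1$ and $C_2$ depend only on $d$. Take $c=c_1/4$ and $C\ge4C_2/c_1$. QED.

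### 3.3 The Periodic Factor

As in the analysis of digital trees [JS98], the recursion is simplest when the dimensions are Poisson. Let $F(x,y)=\mathbb EN_{x,y}(K)$, where $K$ has independent Poisson dimensions with means $x$ and $y$. By (1),

$$F(x,y)=e^{-x-y}\sum_{p,q}\chi(p/x)\,\chi(q/y)\,S_{LL}(p,q)\,d^{-pq}x^py^q.$$

The sum is locally finite, so $F$ is continuous. Put $\Psi(u,v)=d^{-uv}F(d^u,d^v)$.

**Proposition 6** The limit

$$\Phi(u,v)=\lim_{t\to\infty,\ t\in\mathbb Z}\Psi(u+t,v+t)$$

exists for all real $u,v$. The function $\Phi$ is symmetric, continuous and strictly positive, and has period $1$ in each argument.

**Proof:** For Poisson dimensions, $|Z(r)|$ is Poisson with mean $y/d$ whatever the value of $P$. Also $\mathbb E[Pg(P-1)]=x\,\mathbb Eg(P)$ for bounded $g$. Therefore $\mathbb E\sum_rN_{x,y/d}(K/r)=xF(x,y/d)$.

Whenever Proposition 5 applies to $x=d^u$ and $y=d^v$, division by $d^{uv}\ge1$ gives

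$$|\Psi(u,v)-\Psi(u,v-1)|\le\exp(-cd^{\min(u,v)}),\tag{2}$$

and the same bound for $|\Psi(u,v)-\Psi(u-1,v)|$.

Let $(u,v)$ range over a bounded set. For large $t$, two such steps bound $|\Psi(u+t+1,v+t+1)-\Psi(u+t,v+t)|$ by $O(\exp(-c'd^t))$ for some $c'>0$. So the limit exists, and the error at stage $t$ is uniformly $O(\exp(-c'd^t))$. This gives continuity. Periodicity follows from (2) and its transpose, and symmetry follows from that of $F$.

Finally, $N\ge1$ for every matrix, so $F(x,y)\ge1/2$ when $x$ and $y$ are large. Thus $\Psi(u+t,v+t)\ge\frac12d^{-(u+t)(v+t)}$. For large $t$ this exceeds the error $O(\exp(-c'd^t))$, so $\Phi(u,v)>0$. QED.

In particular, $\Phi$ lies between two positive constants.

### 3.4 The Asymptotic Formula

We now apply the recursion until the remaining matrix has bounded size. What is left is a weighted count of all-zero submatrices, which we treat by the second moment method used for cliques in random graphs [BE76].

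**Theorem 1** For fixed $d\ge2$ and admissible $(m,n)$,

$$S_{LL}(m,n)=\big(\Phi(\log m,\log n)+o(1)\big)\,m^{\log n}\,\frac{d^{mn}}{m!\,n!}.$$

Moreover, $\rho_{LL}\sim\Phi(\log m,\log n)\,m^{\log n}$, and $R_{LL}=(1+o(1))\rho_{LL}$ for almost every class.

**Proof:** Put $u=\log m$ and $v=\log n$, so that $m^{\log n}=d^{uv}$. By Section 2.3, it suffices to show

$$\mathbb E\,\big|d^{-uv}N(A)-\Phi(u,v)\big|\to0.\tag{3}$$

By transposing and passing to subsequences, we may assume that $m\le n$ and that the fractional parts of $u$ and $v$ converge to $\alpha,\beta\in[0,1]$. Then $\Phi(u,v)\to\Phi(\alpha,\beta)$.

*Frames.* An $(i,j)$-*candidate* is a sequence of $i$ different rows together with a sequence of $j$ different columns. It is a *frame* if the $ij$ cells where they meet are zero. Its *core* is the submatrix formed by the other rows that are zero in all $j$ columns and the other columns that are zero in all $i$ rows.

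For $0\le i\le v$ and $0\le j\le u$, put $x_j=md^{-j}$, $y_i=nd^{-i}$ and

$$Y_{i,j}=\sum_{(i,j)\text{-frames}}N_{x_j,y_i}(\text{core}).$$

In particular, $Y_{0,0}=N(A)$. The expected number of frames is

$$(m)_i(n)_jd^{-ij}\le d^{\,uv-(u-j)(v-i)}\le d^{uv}.\tag{4}$$

The first inequality is an asymptotic equality, because $i^2=o(m)$ and $j^2=o(n)$.

Given that a candidate is a frame, its core has independent dimensions $\mathrm{Bin}(m-i,d^{-j})$ and $\mathrm{Bin}(n-j,d^{-i})$. The entries of the core play no part in selecting its rows and columns. Hence the core is $(x_j,y_i)$-random.

An $(i+1,j)$-frame is exactly an $(i,j)$-frame together with a row $r$ of its core $K$, and the new core is $K/r$. So, whenever Proposition 5 applies to $(x_j,y_i)$,

$$\mathbb E|Y_{i,j}-Y_{i+1,j}|\le d^{uv}e^{-c\min(x_j,y_i)}.\tag{5}$$

The same bound holds for increasing $j$.

*Reduction to bounded cores.* Fix a large integer $t$, and put $a=\lfloor v\rfloor-t$ and $b=\lfloor u\rfloor-t$, so that $b\le a$. We move from $(0,0)$ to $(a-b,0)$ by increasing $i$, and then to $(a,b)$ by increasing $i$ and $j$ alternately.

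In the first phase, $\min(x_j,y_i)\ge m/d$ and $\ln x_j\ln y_i\le\ln^2n=o(m)$. Thus (5) applies, and the errors sum to at most $d^{uv}\,v\,e^{-cm/d}=o(d^{uv})$.

In the second phase, $x_j$ and $y_i$ are at least $d^t$ and within a factor $d^2$ of each other, so (5) applies again. For each integer $s\ge t$, at most two steps start with $\min(x_j,y_i)\in[d^s,d^{s+1})$. Writing $Y=Y_{a,b}$, we obtain

$$\limsup\ d^{-uv}\,\mathbb E|N(A)-Y|\le\varepsilon_t,\qquad\text{where }\varepsilon_t=2\sum_{s\ge t}e^{-cd^s}.\tag{6}$$

*The mean of $Y$.* We have $x_b\to x=d^{t+\alpha}$ and $y_a\to y=d^{t+\beta}$. The weight $N_{x_b,y_a}$ vanishes if either dimension exceeds $2d^{t+1}$, so it is bounded by a constant $B$ depending on $t$. The dimensions of the core converge in distribution to independent Poisson variables with means $x$ and $y$.

Let $M=(m)_a(n)_bd^{-ab}$ be the expected number of frames. Then $\mathbb EY=M(F(x,y)+o(1))$. By the asymptotic equality in (4),

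$$d^{-uv}\,\mathbb EY\to\Psi(t+\alpha,t+\beta).\tag{7}$$

*Overlapping candidates.* We expand $\mathbb EY^2$ over ordered pairs of candidates. The proportion of pairs sharing exactly $i$ rows and $j$ columns is at most $\binom ai(a/m)^i\binom bj(b/n)^j$. Both members of such a pair are frames with probability $d^{-2ab+ij}$. The pairs that share a row or a column therefore contribute at most

$$B^2M^2\sum_{(i,j)\ne(0,0)}\binom ai\Big(\frac am\Big)^i\binom bj\Big(\frac bn\Big)^jd^{ij}.$$

If $i\le a/2$, then $d^{ij}\le n^{j/2}$. These terms sum to at most

$$(1+a/m)^a(1+b/\sqrt n)^b-1=o(1).$$

If $i>a/2$, we use $d^{ij}\le n^j$ and $a/m\le m^{-1/2}$. Since $b\le a$ and $b\le\log m$, these terms sum to at most

$$2^am^{-a/4}(1+b)^b\le\big(2(1+b)m^{-1/4}\big)^a=o(1).$$

The overlapping pairs thus contribute $o(M^2)$.

*Disjoint candidates.* Take two candidates with no common row or column, and condition on both being frames. Expose all the cells in their rows and columns. This determines the row and column sets of both cores.

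Since $d^{-b}=O(1/m)$ and $d^{-a}=O(1/n)$ for fixed $t$, a core uses a row or column of the other frame with probability $O(a/m+b/n)$. The two cores share a row or column with probability $O(1/m+1/n)$. Outside these events, the cores occupy disjoint sets of unexposed cells, so their entries are independent and uniform.

The four numbers of core rows and core columns lying outside both frames are independent. Two are $\mathrm{Bin}(m-2a,d^{-b})$ and two are $\mathrm{Bin}(n-2b,d^{-a})$. The weights are bounded, so the conditional expectation of their product tends to $F(x,y)^2$.

Altogether, $\mathbb EY^2\le M^2(F(x,y)^2+o(1))$. Hence $\mathrm{Var}\,Y=o(M^2)=o(d^{2uv})$. With (6) and (7), this gives

$$\limsup\ \mathbb E\,\big|d^{-uv}N(A)-\Phi(\alpha,\beta)\big|\le\varepsilon_t+|\Psi(t+\alpha,t+\beta)-\Phi(\alpha,\beta)|.$$

Letting $t\to\infty$ proves (3). QED.

## 4 Combining Multiset and Lexicographic Ordering

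The symmetry left by ML comes from tied rows. It is governed by the parameters

$$\gamma=\frac{d-1}2,\qquad\eta=\frac{d^{d/2}\,m}{(2\pi n)^\gamma},\qquad\lambda=\frac{d^{d/2}\,m^2}{2(4\pi n)^\gamma}.$$

Asymptotically, $\eta$ is the expected number of rows with a most likely occurrence vector, and $\lambda$ is the expected number of tied pairs. We write $W=W(A)$ and $V=V(A)$.

### 4.1 Theoretical Background

Let $p_\mu$ be the probability that a uniform row has occurrence vector $\mu$. Put $p_*=\max_\mu p_\mu$ and $s_k=\sum_\mu p_\mu^k$. The local limit theorem for the multinomial distribution states that, uniformly in $\mu$,

$$p_\mu=d^{d/2}(2\pi n)^{-\gamma}\big(e^{-\Delta(\mu)/2}+o(1)\big),\qquad\Delta(\mu)=\frac dn\sum_i\Big(\mu_i-\frac nd\Big)^2.\tag{8}$$

For a uniform row, $\Delta$ converges in distribution to a chi-squared variable $\xi$ with $d-1$ degrees of freedom. Hence, for fixed $k$,

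$$s_k/p_*^{k-1}\to\mathbb E\,e^{-(k-1)\xi/2}=k^{-\gamma}.\tag{9}$$

This estimate is known; the case $k=2$ counts abelian squares [RS09]. In particular, $mp_*\sim\eta$ and $m^2s_2/2\sim\lambda$. We also have $s_{k+1}\le p_*s_k$ and $s_1=1$.

The variable $W$ counts the row permutations $\sigma$ that preserve occurrence vectors. Therefore

$$\mathbb EW=\sum_\sigma\ \prod_{\text{cycles }\kappa\text{ of }\sigma}s_{|\kappa|}=m!\,h_m,\tag{10}$$

where, by the exponential formula,

$$H(z)=\sum_{k\ge0}h_kz^k=\exp\Big(\sum_{k\ge1}\frac{s_kz^k}k\Big)=\prod_\mu\frac1{1-p_\mu z}.$$

We first show that identical columns can be ignored, even though the weight $W$ favours unusual matrices.

**Proposition 7** $\rho_{ML}=\big(1+O(e^{-c\min(m,n)})\big)\,\mathbb EW$.

**Proof:** The variable $V$ counts the column permutations $\tau$ that fix every row. Let $p^\tau_\mu$ be the probability that a row has occurrence vector $\mu$ and is fixed by $\tau$. The contribution of $\tau$ to $\mathbb E[WV]$ is the sum in (10) with $s_k$ replaced by $\sum_\mu(p^\tau_\mu)^k$.

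Suppose that $\tau$ has $n-j$ cycles, where $j\ge1$. Expose a row along the non-trivial cycles of $\tau$, one cycle after another. For the row to be fixed, $j$ specified entries must each equal the entry exposed just before. For $n\ge20$, at least $\min(j,\lfloor n/20\rfloor)\ge j/40$ of these occur among the first $n/10$ entries.

Condition on an occurrence vector $\mu$ with all $\mu_i\le0.6n$. Each of these equalities then has conditional probability at most $0.6n/(0.9n)=2/3$. Thus $p_\mu^\tau\le(2/3)^{j/40}p_\mu\le e^{-j/100}p_\mu$.

By Hoeffding's inequality, the other occurrence vectors have total probability at most $de^{-n/50}$. This is at most $e^{-n/60}p_*$ for large $n$. So, for large $n$ and all $k\ge1$,

$$\|p^\tau\|_{\ell_k}\le(e^{-j/100}+e^{-n/60})\,\|p\|_{\ell_k}\le e^{-j/200}\,\|p\|_{\ell_k}.$$

The cycle lengths of $\sigma$ sum to $m$, so $\tau$ contributes at most $e^{-jm/200}\,\mathbb EW$. Each such $\tau$ is a product of $j$ transpositions, so there are at most $n^{2j}$ of them. Hence $\mathbb E[WV]=(1+O(n^2e^{-m/200}))\,\mathbb EW$. Now apply (1) and Propositions 1 and 2. QED.

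Next we find the typical value of $W$. Let $T_2$ and $T_3$ count the tied pairs and the tied triples of rows. For every $k\ge1$ we have $0\le\binom k2\ln2-\ln k!\le3\binom k3$. Summing over the groups of tied rows gives

$$0\le T_2\ln2-\ln W\le3T_3.\tag{11}$$

**Proposition 8** Let $m,n\to\infty$, not necessarily admissibly, with $\eta\to0$ and $\lambda\to\infty$. Then $(\ln W)/\lambda\to\ln2$ in probability.

**Proof:** We have $\mathbb ET_2\sim\lambda$ and $\mathbb ET_3\le m^3s_3\le(mp_*)m^2s_2=o(\lambda)$. Ties between disjoint pairs are independent, so $\mathrm{Var}\,T_2\le\mathbb ET_2+m^3s_3=O(\lambda)$. The result follows from (11) and the inequalities of Chebyshev and Markov. QED.

### 4.2 The Redundancy Ratio

The function $H$ has the form of the partition function of an ideal Bose gas, and we estimate its coefficients by the methods usual in that setting (see, for instance, [BU09]). Write $\mathrm{Li}_s(t)=\sum_{k\ge1}t^k/k^s$, and put

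$$J_\eta(t)=\frac{\mathrm{Li}_{\gamma+1}(t)}\eta+\ln\frac\eta t-1,\qquad I(\eta)=\inf_{0<t<1}J_\eta(t).$$

The function $J_\eta$ is continuous on $(0,1]$ and tends to infinity at $0$. It is strictly greater than $t/\eta+\ln(\eta/t)-1\ge0$. Hence $I(\eta)>0$.

**Theorem 2** For fixed $d\ge2$ and admissible $(m,n)$:

1. if $\eta\to0$, then $\ln\rho_{ML}\sim\lambda$;
2. if $\eta\to\eta_0\in(0,\infty)$, then $\ln\rho_{ML}\sim I(\eta_0)\,m$;
3. if $\eta\to\infty$, then $\ln\rho_{ML}=m(\ln\eta-1+o(1))$.

**Proof:** Admissibility gives $e^{-c\min(m,n)}=o(\lambda)$. By Proposition 7, we may therefore replace $\rho_{ML}$ by $w=\mathbb EW$ in all three cases.

(1) A permutation is a set of disjoint non-trivial cycles, and there are at most $m^k/k$ cycles of length $k$. Dropping disjointness in (10) gives

$$\ln w\le\sum_{k\ge2}\frac{m^ks_k}k\le\frac{m^2s_2}{2(1-mp_*)}\sim\lambda.$$

For the lower bound, fix $\varepsilon\in(0,1)$, and put $\ell=\lfloor\varepsilon m/2\rfloor$ and $y=(1-\varepsilon)^2m^2s_2/2$. Keeping only the involutions with at most $\ell$ transpositions gives

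$$w\ge\sum_{j\le\ell}\frac{(m)_{2j}\,s_2^j}{2^jj!}\ge\sum_{j\le\ell}\frac{y^j}{j!}\ge(1+y/\ell)^\ell.$$

Since $y=O(\eta m)=o(\ell)$, we obtain $\ln w\ge(1-o(1))y$. Now let $\varepsilon\to0$.

(2) Fix $t\in(0,1)$ and put $z=t/p_*$. By (9) and dominated convergence, $p_*\ln H(z)\to\mathrm{Li}_{\gamma+1}(t)$. The bound $h_m\le H(z)z^{-m}$ and Stirling's formula give

$$\frac{\ln w}m\le J_\eta(t)+o(1).\tag{12}$$

This proves the upper bound.

For the lower bound, choose $t$ with $\theta=\mathrm{Li}_\gamma(t)/\eta_0<1$. Consider the distribution giving $k$ the probability $h_kz^k/H(z)$. Its mean is $\sum_ks_kz^k\sim\theta m$, and its variance is $\sum_kks_kz^k=O(m)$. By Chebyshev's inequality, some $k=(\theta+o(1))m\le m$ has probability at least $1/m$.

The product form of $H$ shows that $h_m\ge h_kp_*^{m-k}$. Hence $h_mz^m\ge t^{m-k}H(z)/m$, and

$$\liminf\frac{\ln w}m\ge J_{\eta_0}(t)+(1-\theta)\ln t\ge I(\eta_0)+(1-\theta)\ln t.$$

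Let $t$ increase to the supremum of its permitted values. Then $\theta\to1$ or $t\to1$, so the last term tends to $0$.

(3) Inequality (12) still holds, and now reads $(\ln w)/m\le\ln\eta-1-\ln t+o(1)$. Letting $t\to1$ gives the upper bound. The lower bound follows from $h_m\ge p_*^m$. QED.

## 5 Multiset Ordering on Both Dimensions

The comparison of ML with MM is elementary and holds class by class.

**Theorem 3** For every matrix $A$, $R_{ML}(A)\le R_{MM}(A)$. If $m,n\ge2$, then $\rho_{ML}<\rho_{MM}$.

**Proof:** Identical columns are tied, so $V(A)\le W(A^T)$. The inequality is strict when two tied columns are not identical, which happens for some $A$ if $m,n\ge2$. Now apply Proposition 2. QED.

To rank all three methods on square matrices, we also need to know that MM leaves few matrices when $d\ge5$.

**Theorem 4** Let $m=n\to\infty$ with $d$ fixed. If $d=5$, then $\rho_{MM}\to e^{2\lambda_5}$, where $\lambda_5=5^{5/2}/(32\pi^2)$. If $d\ge6$, then $\rho_{MM}\to1$.

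**Proof:** Put $W'=W(A^T)$. By Section 2.3, $\rho_{MM}\sim\mathbb E[WW']$.

We first bound $\mathbb EW^2$. Write $W^2$ as the product of $1+(k!^2-1)$ over the sizes $k$ of the groups of tied rows, and expand. The result is at most the sum of $\prod_S(|S|!^2-1)$ over all families of disjoint sets $S$, each consisting of at least two mutually tied rows. Disjoint sets of rows are independent, so

$$\ln\mathbb EW^2\le\sum_{k=2}^n\binom nk(k!^2-1)s_k.$$

The term $k=2$ is $3\lambda+o(1)$. For $k\ge3$, the $k$th term is at most $b_k=(n)_k\,k!\,p_*^{k-1}$. We have $b_3=O(1/n)$. Also $\lim n^2p_*\le5^{5/2}/(4\pi^2)<2$, so for large $n$,

$$b_{k+1}/b_k=(n-k)(k+1)p_*\le(n+1)^2p_*/4<1/2.$$

Hence

$$\mathbb EW^2\le e^{3\lambda+o(1)}.\tag{13}$$

If $d\ge6$, then $\lambda\to0$ and $1\le\mathbb E[WW']\le\mathbb EW^2\to1$.

Now let $d=5$, so that $\lambda=\lambda_5$. Let $T_2'$ count the tied pairs of columns. We compute the joint factorial moments of $T_2$ and $T_2'$. Fix $i$ different pairs of rows and $j$ different pairs of columns, and condition on the boundedly many cells where these rows and columns meet. Their remaining parts are independent. Each tie now prescribes a bounded difference between the occurrence vectors of two remaining parts.

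Suppose that the chosen pairs form a graph with $f$ vertices and $g$ components. All the ties hold with probability $O(p_*^{f-g})=O(n^{-2(f-g)})$, and there are $O(n^f)$ such choices. Their contribution is $O(n^{2g-f})$, which tends to $0$ unless the pairs are disjoint. For disjoint pairs, the ties are conditionally independent, and each has probability $(1+o(1))s_2$ by (8) and (9). Therefore $\mathbb E[(T_2)_i(T_2')_j]\to\lambda_5^{i+j}$.

It follows that $(T_2,T_2')$ converges in distribution to a pair $(X,X')$ of independent Poisson variables with mean $\lambda_5$. The expected number of tied triples of rows or columns tends to $0$. So, by (11), $(W,W')$ converges in distribution to $(2^X,2^{X'})$.

Since $\mathbb E4^X=e^{3\lambda_5}$, inequality (13) and Fatou's lemma give $\mathbb EW^2\to\mathbb E4^X$. Thus $W^2$ is uniformly integrable, and so is $WW'\le(W^2+W'^2)/2$. We conclude that $\mathbb E[WW']\to(\mathbb E2^X)^2=e^{2\lambda_5}$. QED.

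## 6 Comparing the Methods

### 6.1 Rectangular Matrices

As rows are added, the logarithm of the redundancy ratio grows logarithmically under LL, and at first quadratically under ML. The two meet at

$$m^*(n)=\sqrt{\frac{d-1}{2\,d^{d/2}\ln d}}\ \,(4\pi n)^{(d-1)/4}\ln n.$$

**Theorem 5** Fix $d\ge2$ and $\varepsilon\in(0,1)$, and let $(m,n)$ be admissible.

1. If $m\le(1-\varepsilon)m^*$, then $\rho_{ML}/\rho_{LL}\to0$. If $m\ge(1+\varepsilon)m^*$, then $\rho_{ML}/\rho_{LL}\to\infty$.
2. If $m\le(1-\varepsilon)m^*/\sqrt{\ln2}$, then $R_{ML}=o(R_{LL})$ for almost every class. If $m\ge(1+\varepsilon)m^*/\sqrt{\ln2}$, then $R_{LL}=o(R_{ML})$ for almost every class.

**Proof:** Put $L=\ln m\ln n/\ln d$. Then $L\to\infty$, and $L=o(m)$ by admissibility. By Theorem 1, $\ln\rho_{LL}=L+O(1)$, and $\ln R_{LL}=L+O(1)$ for almost every class. We also have

$$\frac\lambda L=\Big(\frac m{m^*}\Big)^2\,\frac{\gamma\ln n}{2\ln m}.\tag{14}$$

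This is increasing in $m\ge2$. At $m=\kappa m^*$ it tends to $\kappa^2$, for each fixed $\kappa>0$. By passing to subsequences, we may assume that $\eta$ and $\lambda$ have limits in $[0,\infty]$.

Suppose first that $\eta\to0$. Part 1 follows from (14) and Theorem 2(1). For part 2, note that $R_{ML}=W$ whenever $\mathrm{aut}(A)=1$. If $\lambda\to\infty$, we apply (14) and Proposition 8. If $\lambda$ is bounded, then $m$ is below the threshold by (14), and $\ln W$ is bounded in probability by (11).

Suppose now that $\eta$ has a positive or infinite limit. Then $m\ge cn^\gamma$, so $m$ is above both thresholds. Theorem 2 gives $\ln\rho_{ML}\ge cm$, which proves part 1.

For part 2, put $\delta=\max(p_*^{1/4},\sqrt{L/m})$, which tends to $0$. Form $\lfloor m/m'\rfloor$ disjoint blocks of $m'=\lceil\delta/p_*\rceil=o(m)$ rows. The parameters of one block satisfy $\eta'\to0$ and $\lambda'=\Theta(\delta m')\to\infty$. By Proposition 8 and Markov's inequality, with probability tending to $1$ at least half of the blocks $A'$ satisfy $\ln W(A')\ge\lambda'/2$.

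Since $W$ is at least the product of its values on the blocks, we then have $\ln W\ge c\delta m\ge c\sqrt{Lm}$. Hence $(\ln W)/L\to\infty$ in probability. QED.

For instance, when $m\sim1.1\,m^*$, the combined method leaves far fewer matrices than DoubleLex in almost every class, but far more matrices in total.

### 6.2 Square Matrices

On square matrices, the asymptotic ranking depends only on the domain size.

**Theorem 6** Fix $d\ge2$ and let $m=n$. For all sufficiently large $n$,

$$\rho_{LL}<\rho_{ML}<\rho_{MM}\quad\text{if }d\le4,\qquad\qquad\rho_{ML}<\rho_{MM}<\rho_{LL}\quad\text{if }d\ge5.$$

More precisely, $\rho_{LL}=\Theta(n^{\log_dn})$, and $\rho_{ML}$ behaves as follows.

| $d$ | Redundancy ratio of ML |
|---|---|
| $2$ | $\ln\rho_{ML}=\frac n2\ln\frac{2n}{\pi e^2}+o(n)$ |
| $3$ | $\ln\rho_{ML}\sim I\big(\frac{3\sqrt3}{2\pi}\big)\,n=(0.197\ldots)\,n$ |
| $4$ | $\ln\rho_{ML}\sim\pi^{-3/2}\sqrt n$ |
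| $5$ | $\rho_{ML}\to\exp\big(5^{5/2}/(32\pi^2)\big)=1.19\ldots$ |
| $\ge6$ | $\rho_{ML}=1+\Theta(n^{(5-d)/2})$ |

**Proof:** For $d=2$ we have $\eta=\sqrt{2n/\pi}$. For $d=3$ we have $\eta=3\sqrt3/(2\pi)$, and the infimum defining $I(\eta)$ is attained at $t=1-e^{-\eta}$. For $d\ge4$ we have $\eta\to0$. The table thus follows from Theorem 2. The inequalities follow from the table and Theorems 1, 3 and 4. QED.

### 6.3 Small Matrices

The restriction to large $n$ is necessary. For $d=2$, multiset ordering is ordering by row sums, and exact counts are available in [OEIS, A089006 and A267239]. They give the following ratios for square matrices.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| $S_{ML}/S_{LL}$ | 0.93 | 0.87 | 0.82 | 0.80 | 0.82 | 0.88 | 1.01 | 1.23 | 1.59 | 2.16 |

The combined method is ahead up to $n=8$, and Theorem 6 shows that the ratio tends to infinity.

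For $d=4$ the reversal may come very late. Equating the leading terms of $\ln\rho_{ML}$ and $\ln\rho_{LL}$ gives $n\approx5\cdot10^5$. This figure is only an indication, since our error terms are not explicit.

## 7 Conclusions

We have given a quantitative answer to the conjecture of Frisch et al., for unconstrained matrices of admissible dimensions over a fixed domain. The combined method never leaves more matrices than multiset ordering on both dimensions. It beats DoubleLex below a sharp threshold on the number of rows and loses above it. On large square matrices, it is the best of the three exactly when there are at least five values.

The two orderings leave symmetry for different reasons. DoubleLex typically allows any row to come first, and repeating this choice produces about $m^{\log_dn}$ survivors. The combined method leaves a choice only between tied rows, and ties become rarer as the domain grows.

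We have no closed form for $\Phi$, and we have not determined whether it is constant. It also remains to find the growth of $\rho_{MM}$ for $d\le4$, and to compare the methods on the solutions of structured problems.
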